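\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{alg}{Algorithm}
\newtheorem{rem}{Remark}
\newcommand{\tO}{\widetilde O}
\newcommand{\R}{\mathbb R}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\viol}{\mathrm{viol}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{Lazy PDHG: Transport with Convex Marginal Penalties, and Fixed-Support Wasserstein Barycenters in $\tO(rn^2+rn/\epsilon)$ Flops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
First-order methods for optimal transport read the whole cost matrix in each iteration, so their flop count is the input size times the iteration count. We give a randomized variant of the primal-dual hybrid gradient method (PDHG) that reads the average entry only polylogarithmically many times during the entire run. It applies to transport with bounded costs on a bipartite graph with $N$ vertices and $M$ edges, with any convex $1$-Lipschitz penalty on the marginals, provided that some optimal plan has mass at most one. It finds marginals with additive error $\epsilon$ using $\tO(1/\epsilon)$ proximal steps for the penalty and $\tO(M+N/\epsilon)$ other flops. In particular, an $\epsilon$-optimal fixed-support Wasserstein barycenter of $r$ distributions on $n$ points, with costs in $[0,1]$, can be computed in $\tO(rn^2+rn/\epsilon)$ flops. This improves the bound $\tO(rn^2/\epsilon)$, and it is nearly linear in the size of the $r$ cost matrices whenever $\epsilon\ge1/n$. Under an error bound with a known constant, the dual problem can be solved with polylogarithmic dependence on $1/\epsilon$.
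\end{abstract}

\section{Introduction}
In many uses of optimal transport (OT) the marginals are themselves unknown. One averages distributions \cite{agueh,cuturi}, propagates them over a network \cite{solomon}, or couples several of them along a tree \cite{fan}. These tasks fit the model
\begin{equation}\label{eq:primal}
\OPT=\min_{X\in\R^E_+}\ \ip{C,X}+R(AX)\ .
\end{equation}
Here $(V,E)$ is a bipartite graph with $N$ vertices and $M$ edges, and $C$ is the cost vector. The matrix $A$ is the unsigned vertex-edge incidence matrix, so $AX$ lists the marginals of the plan $X$. The function $R$ is convex and need not be separable.

The leading example is the fixed-support Wasserstein barycenter problem
\begin{equation}\label{eq:bary}
\min_{a\ge0,\ \mathbf 1^\top a=1}\ \sum_{k=1}^r\lambda_k\,\mathrm{OT}_k(a,g^k)\ .
\end{equation}
The $g^k$ are distributions on $n$ points, the weights $\lambda_k>0$ sum to one, and $\mathrm{OT}_k$ is the transport cost for a matrix $C^k\in[0,1]^{n\times n}$.

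Two families of methods are available. For fixed marginals, network flow algorithms reach high accuracy in nearly or almost linear time \cite{brand,chen}. They rely on the flow structure, which is lost when marginals are coupled: the constraint matrix of \eqref{eq:bary} is in general not totally unimodular \cite{lin}. First-order methods accommodate such couplings easily, but each iteration costs $\Theta(M)$ flops.

PDOT, the restarted PDHG solver of Lu and Yang \cite{pdot}, illustrates this cost. Its flop bounds are its iteration bounds multiplied by the size of the cost matrix. Yet its identification theorem shows that entries with positive optimal reduced cost eventually stop changing, after a time that depends on the degeneracy of the instance. This suggests a stronger possibility.

\begin{center}
\textit{Can PDHG be modified so that almost all entries of the plan stay fixed in almost all iterations, from the start and without a nondegeneracy assumption?}
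\end{center}

We show that it can, even when the marginals are coupled. Our results are as follows.
\begin{itemize}
\item We introduce lazy PDHG (Section \ref{sec:alg}). It freezes the plan, runs PDHG on $\tO(N)$ variables, and charges a friction cost for each movement that forces an entry to be recomputed.
\item For bounded costs, a convex $1$-Lipschitz penalty and an optimal plan of mass at most one, it finds $\epsilon$-optimal marginals with $\tO(1/\epsilon)$ proximal steps and $\tO(M+N/\epsilon)$ other flops (Theorem \ref{thm:main}). Under an error bound with known constant $\kappa$, restarts solve the dual problem with $\tO(\kappa)$ proximal steps and $\tO(M+\kappa N)$ other flops (Theorem \ref{thm:sharp}).
\item Problem \eqref{eq:bary}, and its extension to any network of distributions with $r$ links, can be solved to additive error $\epsilon$ in $\tO(rn^2+rn/\epsilon)$ flops (Theorem \ref{thm:bary}). See Table \ref{tab}.
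\end{itemize}
These are complexity results. The hidden logarithmic factors are large, and we make no claim about practical speed or parallel depth.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
Method & Flops\\ \hline
Iterative Bregman projections \cite{kroshnin} & $\tO(rn^2/\epsilon^2)$\\
Accelerated gradient \cite{kroshnin} & $\tO(rn^{5/2}/\epsilon)$\\
FastIBP \cite{lin} & $\tO(rn^{7/3}/\epsilon^{4/3})$\\
Area convexity \cite{dvinskikh} & $\tO(rn^2/\epsilon)$\\
Lazy PDHG (randomized) & $\tO(rn^2+rn/\epsilon)$\\ \hline
\end{tabular}
\caption{Cost of solving \eqref{eq:bary} to additive error $\epsilon$.}\label{tab}
\end{table}

\subsection{Related literature}
{\bf First-order methods.} For OT between two distributions on $n$ points, Sinkhorn's algorithm takes $\tO(n^2\mathrm{poly}(1/\epsilon))$ flops \cite{awr}, and area convexity gives $\tO(n^2/\epsilon)$ \cite{jst}. Dvinskikh and Tiapkin \cite{dvinskikh} extended the latter bound to barycenters. Theirs is the closest earlier result that we know, and we use the same kind of $\ell_1$ penalty. Our iteration is the Chambolle--Pock step \cite{cp}, combined with the averaged sequence of accelerated primal-dual methods \cite{clo}.

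{\bf Flow algorithms.} Van den Brand et al.\ \cite{brand} solve OT with fixed marginals in $\tO(n^2)$ time by an interior-point method. They update slacks lazily and use expander decompositions to find the slacks that have moved. We borrow that idea, as well as the level structure of dynamic expander decompositions \cite{bernstein}. Paying for slack changes with an $\ell_1$ measure of progress appears in \cite{chen}. For fixed marginals these algorithms are already at least as fast as ours on dense square instances. Their steps, however, solve Laplacian systems or cycle problems, which do not account for a general coupling $R$. Our contribution is to replace those solves by single PDHG steps while keeping the total number of slack updates nearly linear.

\subsection{Notation}
The symbol $\tO$ hides powers of logarithms of the problem size, $1/\epsilon$ and, where present, $\kappa$. Constants in $O(\cdot)$ are absolute. A flop is an arithmetic operation, comparison, exponential or logarithm on real numbers. We write $\clip_b$ for projection onto $[-b,b]$. The graph has no isolated vertices. We put $\sigma_v=1$ on one side and $\sigma_v=-1$ on the other, and write edges as $e=(i,j)$ with $\sigma_i=1$. For $y\in\R^V$, the slacks and the violation are
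\[
s_e(y)=C_e-y_i-y_j\ ,\qquad \viol(y)=\max\{0,\max_e(-s_e(y))\}\ .
\]
Finally, $\mathcal T(a)=\min\{\ip{C,X}:X\ge0,\ AX=a\}$.

\section{Preliminary}
\begin{ass}\label{ass}
The costs satisfy $|C_e|\le2$. The function $R:\R^V\to\R$ is convex and $1$-Lipschitz in the $\ell_1$ norm. Problem \eqref{eq:primal} has an optimal solution $X^*$ with $\|X^*\|_1\le1$.
\end{ass}
By conjugacy,
\begin{equation}\label{eq:conj}
R(a)=\max_y\{-f(y)-\ip{a,y}\}
\end{equation}
for a closed convex function $f$ with $\dom f\subseteq[-1,1]^V$. A \emph{proximal step} minimizes
\[
f(y)+\ip{g,y}+\frac12\sum_vD_v(y_v-z_v)^2
\]
for given vectors $g,z$ and $D>0$. The algorithm accesses $R$ only through such steps.

The dual problem is $f^*=\min\{f(y):s(y)\ge0\}$. The optimality conditions at $X^*$ give a dual solution $y^*$ and the equality $f^*=-\OPT$. By \eqref{eq:conj}, every $y$ satisfies
\begin{equation}\label{eq:weak}
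f(y)\ge f^*+\ip{X^*,s(y)}\ge f^*-\viol(y)\ .
\end{equation}

Fix $\epsilon\in(0,1/2]$ and put $L=\max\{L_0,2\log(M/\epsilon)\}$, where $L_0$ is a sufficiently large absolute constant. Any larger value of $L$ is also valid below.

An unweighted graph has \emph{conductance} at least $\phi$ if every vertex set $S$ that holds at most half of the total degree has at least $\phi\sum_{v\in S}\deg v$ outgoing edges. We use the following standard form of expander decomposition and pruning.

\begin{lem}[{\cite[Theorems 1.2 and 1.3]{sw}}]\label{lem:exp}
There is an absolute constant $\beta$ such that the following hold with $\phi=L^{-\beta}$.
\begin{enumerate}
\item[(i)] Any $E'\subseteq E$ can be partitioned in time $|E'|L^{O(1)}$ into edge sets of conductance at least $\phi$, such that each vertex meets $O(L)$ of them. The failure probability is at most $e^{-10L}$.
\item[(ii)] Suppose edges are deleted online from a graph of conductance at least $\phi$. One can deterministically discard further edges so that, after each deletion, the remaining edges, if any, form a graph of conductance at least $\phi/6$. After $j$ deletions, at most $10j/\phi$ edges have left the graph. The time spent is $jL^{O(1)}$, apart from linear initialization.
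\end{enumerate}
\end{lem}
For (i), apply the vertex decomposition of \cite{sw} so that at most half of the edges are cut, and recurse on the cut edges. To obtain the stated probability, repeat each call until its pieces pass a power-method test of the spectral gap. By Cheeger's inequality this changes only $\beta$. For (ii), run the pruning algorithm until a fraction $\phi/10$ of the edges has been deleted, and then discard all edges.

\section{Lazy PDHG for transport problems}\label{sec:alg}
\subsection{A penalty for the dual constraints}
For a temperature $\theta\in[\epsilon/(2L^2),1]$ and a slack $s\in[-4,4]$, define
\[
x(s)=\frac1M\begin{cases}\theta/s,&s\ge\theta,\\ e^{1-s/\theta},&s\le\theta,\end{cases}
\qquad \psi(s)=\int_s^4x(s')\,ds'\ ,
\]
\[
\tau(s)=\max\{s,\theta\}\ ,\qquad \omega(s)=x(s)\tau(s)=\max\{\theta/M,\ \theta x(s)\}\ .
\]
Thus $x(s)$ is the mass assigned to an edge of slack $s$, and $\tau(s)$ is the distance over which this mass changes by a constant factor. The product $\omega(s)$ will measure the price of recomputing the edge. It is never below $\theta/M$. Put
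\[
\Psi(y)=\sum_e\psi(s_e(y))\ ,\qquad F(y)=f(y)+\Psi(y)\ .
\]
At temperature $\theta$ we use the parameters
\begin{equation}\label{eq:par}
\gamma=\phi/L\ ,\qquad c=\phi\gamma/L^2\ ,\qquad \eta=c^2\theta\ ,\qquad T=\lceil L/\eta\rceil\ .
\end{equation}
Note that $\log(1/\theta)\le L$ and $\log T=O(L)$.

\subsection{Lazy implementation}
Each edge is either in a \emph{pool} or in exactly one \emph{cluster}. A cluster $K$ is an edge set from Lemma \ref{lem:exp}. We write $v\in K$ if $v$ meets one of its current edges.

When $K$ is created, it records the current potentials $y^K_v=y_v$ of its vertices. Its edges record $\hat s_e=s_e(y)$, $x_e=x(\hat s_e)$ and $\omega_e=\omega(\hat s_e)$, and we set $\tau_K=\min_{e\in K}\tau(\hat s_e)$. These values then stay frozen.

The cluster also carries two scalars $\mu_K,\zeta_K$, and two scalars $u_{K,v},u^-_{K,v}$ for each $v\in K$. All of them start at zero. Define
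\[
d_{K,v}=\gamma\sum_{e\in K,\ e\ni v}x_e\ ,\qquad D_v=2\sum_Kd_{K,v}\ ,\qquad D_K=2\sum_vd_{K,v}\ ,
\]
\[
\rho_{K,v}=\sigma_v(y_v-y^K_v)-\mu_K\ .
\]
For $e=(i,j)\in K$ we have
\begin{equation}\label{eq:drift}
\hat s_e-s_e(y)=\rho_{K,i}-\rho_{K,j}\ .
\end{equation}
So $\mu_K$ tracks a common shift that changes no slack in $K$, and the frozen values are accurate while the deviations $\rho_{K,v}$ are small. The variables $u_{K,v}\in[-1,1]$ act as friction forces opposing these deviations.

\begin{alg}[One phase]\label{alg}
The input is $\theta$ and $y\in\dom f$. Set $z=y$ and put all edges in the pool. For $t=0,\dots,T-1$, do the following.
\begin{enumerate}
\item {\bf Rebuild.} Let $\ell$ be the largest integer such that $2^\ell$ divides $t$, with $\ell=\lceil\log_2T\rceil$ for $t=0$. Dissolve all clusters of level less than $\ell$ into the pool. Group the pooled edges by $\lfloor\log_2x(s_e(y))\rfloor$. Partition each group by Lemma \ref{lem:exp}(i) into new clusters of level $\ell$.

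\item {\bf PDHG step.} Put $\bar u=2u-u^-$, and let $\bar u_K$ be the mean of $\bar u_{K,v}$ with weights $d_{K,v}$. Record $y^t=y$ and
\[
a^t_v=(Ax)_v+\sigma_v\sum_Kd_{K,v}(\bar u_{K,v}-\bar u_K)\ .
\]
Compute
\begin{align*}
z^+&=\arg\min_{z'}\ f(z')+\sum_v\Big[\Big((Ax)_v+\sigma_v\sum_Kd_{K,v}\bar u_{K,v}\Big)z'_v+\frac{D_v}2(z'_v-z_v)^2\Big],\\
\zeta^+_K&=\clip_2(\zeta_K+\bar u_K/2)\ ,\\
w_{K,v}&=\sigma_v(z^+_v-y_v)-(\zeta^+_K-\mu_K)\ ,\\
u^+&=\clip_1(u+w)\ ,\\
(y^+,\mu^+)&=(1-\eta)(y,\mu)+\eta(z^+,\zeta^+)\ .
\end{align*}
Set $u^-\gets u$, and replace $y,\mu,z,\zeta,u$ by their new values.

\item {\bf Release.} While some $v\in K$ has $|\rho_{K,v}|\ge c\tau_K$, delete the edges of $K$ at $v$ and apply Lemma \ref{lem:exp}(ii). Edges that leave a cluster in this step are called \emph{evicted}. They go to the pool.
\end{enumerate}
Return the averages $\bar y=\frac1T\sum_ty^t$ and $\bar a=\frac1T\sum_ta^t$.
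\end{alg}

\begin{alg}[Lazy PDHG]\label{alg:outer}
Start from $\theta=1$ and $y=\arg\min\{f(y)+\|y\|_2^2/(2N)\}$. Run Algorithm \ref{alg}. If $\theta\le\epsilon/L^2$, return $(\bar y,\bar a)$. Otherwise repeat from $y=\bar y$ with $\theta$ replaced by $\theta/(1+1/L)$.
\end{alg}

\section{Theoretical guarantees}
\subsection{Global complexity}
\begin{thm}\label{thm:main}
Suppose Assumption \ref{ass} holds and $\epsilon\in(0,1/2]$. With probability at least $1-e^{-L}$, Algorithm \ref{alg:outer} uses $\tO(1/\epsilon)$ proximal steps and $\tO(M+N/\epsilon)$ other flops, and its output satisfies
\[
\mathcal T(\bar a)+R(\bar a)\le\OPT+\epsilon\ ,\qquad f(\bar y)\le f^*+\epsilon\ ,\qquad \viol(\bar y)\le\epsilon\ .
\]
\end{thm}

\begin{rem}
The output consists of marginals and potentials. A plan attaining $\mathcal T(\bar a)$, if needed, is the solution of one ordinary transport problem with fixed marginals, to which \cite{brand,chen} apply.
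\end{rem}

We now prove Theorem \ref{thm:main}. There are at most $e^{4L}$ calls to Lemma \ref{lem:exp}(i), and we assume that all of them succeed. The argument bounds the work done against friction in a phase, and shows that this work pays for all recomputations. We begin with the penalty.

\begin{lem}\label{lem:pen}
Let $y\in\dom f$ and $s,s'\in[-4,4]$.
\begin{enumerate}
\item[(i)] $\viol(y)\le\theta\log(1+M\Psi(y)/\theta)$ and $F(y)-f^*\ge\Psi(y)/2-\theta\log(2M)$.
\item[(ii)] $\omega(s)-\theta/M\le\psi(s)\le\omega(s)+(\theta/M)\log(4/\theta)$.
\item[(iii)] If $x(s)/2\le X\le3x(s)/2$, then $\psi(s)+Xs+\omega(s)\le O(L\theta/M)$.
\item[(iv)] If $|s'-s|\le4c\tau(s)$, then $\omega(s')\le(1+O(c))\omega(s)$ and
\[
0\le\psi(s')-\psi(s)+x(s)(s'-s)\le O(c^2)\omega(s)\ .
\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) If $b=\viol(y)>0$, then $\Psi(y)\ge\psi(-b)\ge(\theta/M)(e^{b/\theta}-1)$. This is the first claim. Since $1+M\Psi/\theta\le2M(1+\Psi/(2\theta))$, we also get $\viol(y)\le\theta\log(2M)+\Psi(y)/2$. Now apply \eqref{eq:weak}.

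(ii) For $s\ge\theta$ we have $\psi(s)=(\theta/M)\log(4/s)$ and $\omega(s)=\theta/M$. For $s\le\theta$ we have $\psi(s)=\omega(s)-\theta/M+(\theta/M)\log(4/\theta)$.

(iii) If $s\le-4\theta$, then $Xs\le-2\omega(s)$. Otherwise $\omega(s)\le e^5\theta/M$ and $Xs\le\frac32\omega(s)$. In both cases the claim follows from (ii).

(iv) The function $\tau$ is $1$-Lipschitz and $(\log x)'=-1/\tau$. Hence $\tau$ and $x$ vary by a factor $1+O(c)$ between $s$ and $s'$. Integrating $\psi'=-x$ gives the upper bound, and convexity gives the lower bound.
\end{proof}

We record two invariants. First, the values $x_e$ in a cluster lie within a factor two of each other. The same is then true of $\omega_e$ and of $\tau(\hat s_e)=\theta\max\{1,1/(Mx_e)\}$.

Second, $y,z\in[-1,1]^V$ and $\mu_K,\zeta_K\in[-2,2]$, so $|w_{K,v}|\le6$. Before a PDHG step $|\rho_{K,v}|<c\tau_K$, and the step adds $\eta w_{K,v}$ to $\rho_{K,v}$. Thus $|\rho_{K,v}|\le2c\tau_K$ at all times. By \eqref{eq:drift}, every clustered edge satisfies
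\begin{equation}\label{eq:close}
|s_e(y)-\hat s_e|\le4c\tau(\hat s_e)\ .
\end{equation}

The next lemma shows that the friction forces can be realized by modifying the frozen plan.

\begin{lem}\label{lem:plan}
In iteration $t$ there is $h\in\R^E$ with $|h_e|\le x_e/2$ and the following property. For every cluster $K$ and every function $g$ on its vertices, with $d_{K,\cdot}$-weighted mean $\bar g$,
\begin{equation}\label{eq:route}
\sum_{v\in K}d_{K,v}\bar u_{K,v}(g_v-\bar g)=\sum_{e=(i,j)\in K}h_e(g_i-g_j)\ .
\end{equation}
Moreover, $X^t=x+h$ satisfies $X^t\ge0$ and $AX^t=a^t$.
\end{lem}
\begin{proof}
Let $\nu$ be a degree-weighted median of $g$. Integrating the conductance inequality over the level sets of $g$ gives
\[
\sum_v\deg_K(v)|g_v-\nu|\le\frac6\phi\sum_{e\in K}|g_i-g_j|\ .
\]
Inserting the weights $x_e$ loses a factor two. Replacing $\nu$ by $\bar g$ loses another factor two. Since $|\bar u_{K,v}|\le3$, the left side of \eqref{eq:route} is bounded in absolute value by
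\[
\frac{72\gamma}\phi\sum_{e\in K}x_e|g_i-g_j|\le\frac12\sum_{e\in K}x_e|g_i-g_j|\ .
\]
It is linear in $g$, so linear programming duality gives the required $h$. Comparing coefficients of $g_v$ yields $\sum_{e\in K,\,e\ni v}h_e=\sigma_vd_{K,v}(\bar u_{K,v}-\bar u_K)$. Hence $AX^t=a^t$.
\end{proof}

We next define a potential function. Fix a comparison point $y^\circ\in\dom f$. Let $\mu^\circ_K\in[-2,2]$ be the $d_{K,\cdot}$-weighted mean of $\sigma_v(y^\circ_v-y^K_v)$. Write
\[
q=(y,\mu)\ ,\qquad p=(z,\zeta)\ ,\qquad q^\circ=(y^\circ,\mu^\circ)\ ,\qquad \delta=u-u^-\ ,
\]
and define the linear map $(Bq)_{K,v}=\sigma_vy_v-\mu_K$. The symbols $\ip{\cdot,\cdot}_d$, $\|\cdot\|_d$ and $\|\cdot\|_D$ denote the Euclidean product and norms with the indicated weights. By the choice of $D$, we have $\|Bq\|_d\le\|q\|_D$ for every $q$.

Let $\widehat F$ be obtained from $F$ by replacing $\psi(s_e)$ with its tangent $\psi(\hat s_e)+x_e(\hat s_e-s_e)$ on each clustered edge. Put
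\[
\mathcal E=\tfrac12\|p-q^\circ\|_D^2+\tfrac12\|u\|_d^2+\tfrac12\|\delta\|_d^2-\ip{\delta,B(p-q)}_d\ ,\qquad H=\widehat F(y)+\eta\mathcal E\ .
\]
When all edges are in the pool, $H=F(y)$. In iteration $t$, let $\xi=u+w-u^+$ be the amount removed by clipping. Define the \emph{friction work}
\[
S_t=\eta\sum_{K,v}d_{K,v}|\xi_{K,v}|\ ,\qquad S=\sum_tS_t\ .
\]

\begin{lem}\label{lem:step}
The PDHG step of iteration $t$ changes $H$ to a value $H^+$ with
\[
H^+-H+S_t+\eta F(y^t)\le\eta\big[f(y^\circ)-\ip{X^t,s(y^\circ)}+O(L\theta)\big]\ .
\]
\end{lem}
\begin{proof}
The point $p^+$ minimizes $\widehat F(z')+\ip{\bar u,Bp'}_d+\frac12\|p'-p\|_D^2$ over $p'=(z',\zeta')$ with $|\zeta'_K|\le2$. By strong convexity, and since $w=B(p^+-q)$,
\begin{equation}\label{eq:prox}
\begin{split}
&\widehat F(z^+)+\ip{\bar u,w}_d+\tfrac12\|p^+-p\|_D^2+\tfrac12\|p^+-q^\circ\|_D^2-\tfrac12\|p-q^\circ\|_D^2\\
&\qquad\le\widehat F(y^\circ)+\ip{\bar u,B(q^\circ-q)}_d\ .
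\end{split}
\end{equation}

\emph{The left side.} Put $\delta^+=u^+-u$. In each coordinate, $w=\delta^++\xi$ and $u^+\xi=|\xi|$. Therefore
\[
u^+w=\tfrac12(u^+)^2-\tfrac12u^2+\tfrac12(\delta^+)^2+|\xi|\ .
\]
We also have $\bar u=u^+-\delta^++\delta$ and the two identities
\[
w=B(p^+-q^+)+\eta w=B(p-q)+B(p^+-p)\ .
\]
Use the first identity in the product with $\delta^+$ and the second in the product with $\delta$. Then use $|\delta^+w|\le12$ and
\[
\ip{\delta,B(p^+-p)}_d\ge-\tfrac12\|\delta\|_d^2-\tfrac12\|p^+-p\|_D^2\ .
\]
Since $\sum_{K,v}d_{K,v}=2\gamma\sum_ex_e$, the left side of \eqref{eq:prox} is at least
\[
\widehat F(z^+)+\mathcal E^+-\mathcal E+S_t/\eta-24\gamma\eta\sum_ex_e\ .
\]

\emph{The right side.} In cluster $K$, take $g_v=\sigma_v(y^\circ_v-y^K_v)$. Then
\[
(B(q^\circ-q))_{K,v}=g_v-\bar g-\rho_{K,v}\ ,\qquad g_i-g_j=\hat s_e-s_e(y^\circ)\ .
\]
By \eqref{eq:route}, the right side of \eqref{eq:prox} equals
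\[
f(y^\circ)-\ip{X^t,s(y^\circ)}+\sum_e\big[\psi(\hat s_e)+X^t_e\hat s_e\big]-\ip{\bar u,\rho}_d\ .
\]

\emph{Combining the two.} Convexity gives $\widehat F(y^+)-\widehat F(y)\le\eta(\widehat F(z^+)-\widehat F(y))$. The three remaining error terms satisfy
\[
24\gamma\eta\sum_ex_e+|\ip{\bar u,\rho}_d|+F(y)-\widehat F(y)
\le\big(24\gamma c^2+6\gamma c+O(c^2)\big)\sum_e\omega_e\le\sum_e\omega_e\ .
\]
Here we used $\theta x_e\le\omega_e$, inequality \eqref{eq:close} and Lemma \ref{lem:pen}(iv). Finally, Lemma \ref{lem:pen}(iii) gives $\sum_e[\psi(\hat s_e)+X^t_e\hat s_e+\omega_e]\le O(L\theta)$.
\end{proof}

It remains to account for changes of the clusters. A \emph{placement} is the event that an edge enters a cluster. Let $\Omega$ be the sum of $\omega_e$ over all placements in a phase, and let $\Omega_0$ be the contribution of iteration $0$. For the analysis, we return all edges to the pool at the end of the phase.

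\begin{lem}\label{lem:pay}
In one phase, placements and removals increase $H$ by at most $O(c^2)\Omega$ in total. Furthermore,
\[
\Omega\le O(L)\Big(\Omega_0+\frac S{\phi\gamma c}\Big)\ .
\]
\end{lem}
\begin{proof}
A placement leaves $\widehat F(y)$ unchanged. A removal increases it by $O(c^2)\omega_e$, by \eqref{eq:close} and Lemma \ref{lem:pen}(iv).

All variables in $\mathcal E$ other than the weights are bounded by absolute constants. So creating or dissolving a cluster changes $\mathcal E$ by $O(\gamma x_e)$ per edge. Removing one edge from a cluster that stays nonempty changes the weights by $O(\gamma x_e)$ in total. It also moves the weighted mean $\mu^\circ_K$ by $O(\gamma x_e/D'_K)$, where $D'_K$ is the new value of $D_K$. Both effects change $\mathcal E$ by $O(\gamma x_e)$. Since $\eta x_e\le c^2\omega_e$, the first claim follows.

Now suppose $v$ is released from $K$. Summing $w=\delta^++\xi$ since the creation of $K$ gives
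\[
\rho_{K,v}=\eta u_{K,v}+\eta\sum_t\xi_{K,v}\ .
\]
Hence $\eta\sum_t|\xi_{K,v}|\ge c\tau_K-\eta\ge c\tau_K/2$. The weight $d_{K,v}$ never increases, and $\omega_e\le2x_e\tau_K$ on $K$. So the pair $(K,v)$ has contributed at least $(\gamma c/4)\sum_e\omega_e$ to $S$, where the sum is over the edges at $v$ at the moment of release.

Each pair is released at most once. By Lemma \ref{lem:exp}(ii), and because the values $\omega_e$ in a cluster are comparable, the sum of $\omega_e$ over all evictions is $O(S/(\phi\gamma c))$.

Until an edge is evicted, its level increases strictly with each new placement. Thus an initial placement or an eviction is followed by $O(\log T)=O(L)$ placements of that edge before its next eviction. By Lemma \ref{lem:pen}(iv), its value $\omega_e$ grows over these placements by a factor at most $(1+O(c))^{O(L)}=O(1)$. This proves the second claim.
\end{proof}

\begin{lem}\label{lem:phase}
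Suppose the input of Algorithm \ref{alg} satisfies $F(y^0)\le f^*+L^2\theta$. Then
\[
F(\bar y)\le f^*+O(L\theta)\ ,\qquad \mathcal T(\bar a)+R(\bar a)\le\OPT+O(L\theta)\ .
\]
The phase uses $T$ proximal steps and $\tO(M+NT)$ other flops.
\end{lem}
\begin{proof}
Lemma \ref{lem:pen}(i) and (ii) give $\Omega_0\le\Psi(y^0)+\theta=O(L^2\theta)$. By Lemma \ref{lem:pay} and \eqref{eq:par}, all changes of clusters together increase $H$ by at most
\[
O(c^2L^3)\theta+O(1/L)S\le\theta+S/2\ .
\]
The potential starts at $F(y^0)\le f^*+L^2\theta$. By Lemma \ref{lem:pen}(i), it ends at $F(y^T)\ge f^*-O(L\theta)$.

Sum Lemma \ref{lem:step} over $t$, divide by $\eta T\in[L,2L]$, and use convexity of $F$. With $\bar X=\frac1T\sum_tX^t$, we obtain
\begin{equation}\label{eq:key}
F(\bar y)+\frac S{4L}\le f(y^\circ)-\ip{\bar X,s(y^\circ)}+O(L\theta)\qquad\text{for all }y^\circ\in\dom f\ .
\end{equation}
Neither $S$ nor $\bar X$ depends on $y^\circ$.

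Take $y^\circ=y^*$. Since $\ip{\bar X,s(y^*)}\ge0$, we get the bound on $F(\bar y)$. Together with $F(\bar y)\ge f^*-O(L\theta)$, we also get $S=O(L^2\theta)$.

Next, minimize \eqref{eq:key} over $y^\circ$. By \eqref{eq:conj} and $A\bar X=\bar a$,
\[
f^*-O(L\theta)\le-R(\bar a)-\ip{C,\bar X}\ .
\]
As $\bar X\ge0$ and $f^*=-\OPT$, this is the primal bound.

We finally count flops. Lemma \ref{lem:pay} now gives $\Omega\le\theta L^{O(1)}$. Every placement contributes at least $\theta/M$ to $\Omega$, so there are at most $ML^{O(1)}$ placements. By Lemma \ref{lem:exp}, building and pruning clusters costs $\tO(M)$ flops in total. This includes the updates of $Ax$ and of the weights.

Every placement also satisfies $\theta/(4M)\le x_e\le\Omega/\theta$. So each rebuild has $O(L)$ groups, and puts each vertex in $O(L^2)$ clusters. Between two rebuilds of the same level there is one of a higher level. Hence only $O(L)$ rebuilds have surviving clusters at any time, and there are $O(NL^3)$ pairs $(K,v)$. Apart from the proximal step, the PDHG update and the release tests take constant time per pair.
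\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
At $\theta=1$ the initial point has $f(y)\le f^*+1/2$ and $\Psi(y)=O(1)$. So Lemma \ref{lem:phase} applies to the first phase.

Suppose it applies at temperature $\theta$. Lemma \ref{lem:pen}(i) then gives $\Psi(\bar y)=O(L\theta)$ and $\viol(\bar y)=O(L\theta)$. Pass to $\theta'=\theta/(1+1/L)$. This does not increase $x(s)$ for $s\ge0$. For $-\viol(\bar y)\le s<0$, it multiplies $x(s)$ by $e^{|s|/(L\theta)}=O(1)$. So at the new temperature,
\[
F(\bar y)\le f^*+O(L\theta)\le f^*+L^2\theta'\ .
\]
By induction, Lemma \ref{lem:phase} applies to every phase.

In the last phase, all three errors in the theorem are at most $O(L\theta)\le\epsilon$. There are $O(L^2)$ phases, each with $T=\tO(1/\epsilon)$ iterations. Adding their costs completes the proof.
\end{proof}

\subsection{High accuracy under an error bound}
As for ordinary PDHG \cite{applegate,pdot}, restarts give high accuracy when the problem is sharp. Let $Y^*$ be the set of optimal dual solutions.

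\begin{ass}\label{ass:sharp}
A number $\kappa\ge1$ is known such that
\[
\min_{y^*\in Y^*}\|y-y^*\|_\infty\le\kappa\max\{\viol(y),\ f(y)-f^*\}\qquad\text{for all }y\in\dom f\ .
\]
Proximal steps are available for $f$ restricted to any box that meets $\dom f$.
\end{ass}

\begin{thm}\label{thm:sharp}
Under Assumptions \ref{ass} and \ref{ass:sharp}, one can compute with high probability a point $y$ within $\ell_\infty$ distance $\epsilon$ of $Y^*$, with $|f(y)-f^*|\le\epsilon$. This takes $\tO(\kappa)$ proximal steps and $\tO(M+\kappa N)$ other flops.
\end{thm}

\begin{rem}
For polyhedral $f$, Hoffman's bound guarantees that some finite $\kappa$ exists. It depends on the data and may be large. The point of the theorem is that $\kappa$ multiplies the number of vertices, not the number of entries of the plan.
\end{rem}

\begin{proof}
Suppose some $y^*\in Y^*$ lies within $\ell_\infty$ distance $b$ of a center $y^c$. This holds initially with $y^c=0$ and $b=1$. Consider the instance
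\[
f'(y')=f(y^c+by')/b\quad\text{on }[-1,1]^V\ ,\qquad C'_e=\min\{s_e(y^c)/b,\ 2\}\ .
\]
Capping a cost at $2$ affects only constraints that hold throughout the box. The point $(y^*-y^c)/b$ is feasible, so $C'_e\ge-2$. This point minimizes $f'(y')+\ip{AX^*,y'}$ and is complementary to $X^*$. Therefore $X^*$ is optimal for the new instance, Assumption \ref{ass} holds, and the dual value is $f^*/b$.

Apply Theorem \ref{thm:main} with accuracy $1/(2\kappa)$. After undoing the scaling, we get a point $y$ whose violation and objective excess are at most $b/(2\kappa)$. By Assumption \ref{ass:sharp}, it is a valid center with radius $b/2$. Repeat $\lceil\log_2(1/\epsilon)\rceil$ times, taking $L\ge2\log(2\kappa M/\epsilon)$ throughout to control the failure probability. The lower bound on $f(y)$ follows from \eqref{eq:weak}.
\end{proof}

\section{Barycenters and networks of distributions}
Consider a network with $r$ links and no isolated nodes. Each node $\upsilon$ carries a distribution $a^\upsilon$ on $n$ points. At a \emph{fixed} node it is prescribed to be $g^\upsilon$, and at a \emph{free} node it is a variable. Link $k=(\upsilon,\upsilon')$ has a cost matrix $C^k\in[0,1]^{n\times n}$ and a weight $\lambda_k>0$, with $\sum_k\lambda_k=1$. The problem is
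\begin{equation}\label{eq:net}
\mathcal B^*=\min_a\ \mathcal B(a)\ ,\qquad \mathcal B(a)=\sum_{k=(\upsilon,\upsilon')}\lambda_k\,\mathrm{OT}_k(a^\upsilon,a^{\upsilon'})\ .
\end{equation}
A star with fixed leaves gives the barycenter problem \eqref{eq:bary}. A general network gives Wasserstein propagation \cite{solomon}. On a tree, consistent pairwise plans can be glued into a joint distribution, so \eqref{eq:net} is multi-marginal transport with a tree-structured cost \cite{fan}.

\begin{thm}\label{thm:bary}
For $\epsilon\in(0,1/2]$, a randomized algorithm computes, with high probability, feasible distributions $\hat a$ with $\mathcal B(\hat a)\le\mathcal B^*+\epsilon$ in $\tO(rn^2+rn/\epsilon)$ flops.
\end{thm}

\begin{rem}
Near-optimal plans for the $r$ links can then be computed in $\tO(rn^2)$ further flops by \cite{brand}.
\end{rem}

\begin{proof}
\emph{Formulation.} Take the disjoint union of $r$ complete bipartite graphs with costs $C^k/3$. Then $M=rn^2$ and $N=2rn$. A vector of marginals $\alpha$ has one block $\alpha^{k,\upsilon}\in\R^n$ for each link $k$ and each of its endpoints $\upsilon$. Put
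\[
R(\alpha)=\sum_\upsilon R_\upsilon\ ,\qquad R_\upsilon=\min_b\sum_{k\ni\upsilon}\|\alpha^{k,\upsilon}-\lambda_kb\|_1\ .
\]
Here $b=g^\upsilon$ at a fixed node, and $b$ ranges over $\{b\in\R^n:\mathbf 1^\top b=1\}$ at a free node. The function $R$ is convex and $1$-Lipschitz.

\emph{Rounding.} Let $X\ge0$ and $\alpha=AX$. At a fixed node set $\hat a^\upsilon=g^\upsilon$. At a free node put
\[
\Lambda=\sum_{k\ni\upsilon}\lambda_k\ ,\qquad \tilde a=\frac1\Lambda\sum_{k\ni\upsilon}\alpha^{k,\upsilon}\ ,\qquad \hat a^\upsilon=\frac{\tilde a}{\|\tilde a\|_1}\ ,
\]
taking $\hat a^\upsilon$ uniform if $\tilde a=0$. If $b$ attains $R_\upsilon$, then
\[
\|\hat a^\upsilon-\tilde a\|_1=|\mathbf 1^\top\tilde a-1|\le\|\tilde a-b\|_1\le R_\upsilon/\Lambda\ .
\]
It follows that $\sum_{k,\upsilon}\|\alpha^{k,\upsilon}-\lambda_k\hat a^\upsilon\|_1\le3R(\alpha)$.

For link $k=(\upsilon,\upsilon')$, round the block $X^k$ as in \cite{awr}. Scale down the rows that exceed $\lambda_k\hat a^\upsilon$, then the columns that exceed $\lambda_k\hat a^{\upsilon'}$, and then add the missing mass. The added mass is at most
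\[
\|(\lambda_k\hat a^\upsilon-\alpha^{k,\upsilon})_+\|_1+\|(\alpha^{k,\upsilon'}-\lambda_k\hat a^{\upsilon'})_+\|_1\ ,
\]
and each unit costs at most $1/3$. Therefore
\begin{equation}\label{eq:round}
\mathcal B(\hat a)/3\le\ip{C,X}+R(AX)\ .
\end{equation}
Conversely, optimal plans for \eqref{eq:net}, scaled by the weights $\lambda_k$, have total mass one, zero penalty and cost $\mathcal B^*/3$. So $\OPT=\mathcal B^*/3$ and Assumption \ref{ass} holds. Note that $\hat a$ is computed from $\alpha$ alone, in $O(N)$ flops.

\emph{Proximal steps.} The function $f$ in \eqref{eq:conj} separates over the nodes, with all variables in $[-1,1]$. A fixed node contributes $-\sum_{k\ni\upsilon}\lambda_k\ip{g^\upsilon,y^{k,\upsilon}}$, whose proximal step is a coordinatewise clipping.

A free node requires $\sum_{k\ni\upsilon}\lambda_ky^{k,\upsilon}=\nu\mathbf 1$ for some scalar $\nu$, and contributes $-\nu$. For fixed $\nu$, its proximal problem separates over the $n$ points. Each point $i$ gives a diagonal quadratic program over a box with one linear equation. The solution is a clipped affine function of the multiplier of that equation. Hence the optimal value $Q_i(\nu)$ is convex and piecewise quadratic, with $O(\deg\upsilon)$ pieces that are found by sorting. One more sort of all breakpoints minimizes $-\nu+\sum_iQ_i(\nu)$. A full proximal step therefore takes $O(N\log N)$ flops.

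Apply Theorem \ref{thm:main} with accuracy $\epsilon/3$, and use \eqref{eq:round} for a plan attaining $\mathcal T(\bar a)$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{agueh} M. Agueh and G. Carlier, \emph{Barycenters in the Wasserstein space}, SIAM J. Math. Anal. 43 (2011).
\bibitem{awr} J. Altschuler, J. Weed, and P. Rigollet, \emph{Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration}, NeurIPS 2017.
\bibitem{applegate} D. Applegate, O. Hinder, H. Lu, and M. Lubin, \emph{Faster first-order primal-dual methods for linear programming using restarts and sharpness}, Math. Program. 201 (2023).
\bibitem{bernstein} A. Bernstein, J. van den Brand, M. Probst Gutenberg, D. Nanongkai, T. Saranurak, A. Sidford, and H. Sun, \emph{Fully-dynamic graph sparsifiers against an adaptive adversary}, ICALP 2022.
\bibitem{brand} J. van den Brand, Y. T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song, and D. Wang, \emph{Bipartite matching in nearly-linear time on moderately dense graphs}, FOCS 2020.
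\bibitem{cp} A. Chambolle and T. Pock, \emph{A first-order primal-dual algorithm for convex problems with applications to imaging}, J. Math. Imaging Vision 40 (2011).
\bibitem{chen} L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, \emph{Maximum flow and minimum-cost flow in almost-linear time}, FOCS 2022.
\bibitem{clo} Y. Chen, G. Lan, and Y. Ouyang, \emph{Optimal primal-dual methods for a class of saddle point problems}, SIAM J. Optim. 24 (2014).
\bibitem{cuturi} M. Cuturi and A. Doucet, \emph{Fast computation of Wasserstein barycenters}, ICML 2014.
\bibitem{dvinskikh} D. Dvinskikh and D. Tiapkin, \emph{Improved complexity bounds in Wasserstein barycenter problem}, AISTATS 2021.
\bibitem{fan} J. Fan, I. Haasler, J. Karlsson, and Y. Chen, \emph{On the complexity of the optimal transport problem with graph-structured cost}, AISTATS 2022.
\bibitem{jst} A. Jambulapati, A. Sidford, and K. Tian, \emph{A direct $\tO(1/\epsilon)$ iteration parallel algorithm for optimal transport}, NeurIPS 2019.
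\bibitem{kroshnin} A. Kroshnin, N. Tupitsa, D. Dvinskikh, P. Dvurechensky, A. Gasnikov, and C. Uribe, \emph{On the complexity of approximating Wasserstein barycenters}, ICML 2019.
\bibitem{lin} T. Lin, N. Ho, X. Chen, M. Cuturi, and M. I. Jordan, \emph{Fixed-support Wasserstein barycenters: computational hardness and fast algorithm}, NeurIPS 2020.
\bibitem{pdot} H. Lu and J. Yang, \emph{PDOT: a practical primal-dual algorithm and a GPU-based solver for optimal transport}, arXiv:2407.19689, 2024.
\bibitem{sw} T. Saranurak and D. Wang, \emph{Expander decomposition and pruning: faster, stronger, and simpler}, SODA 2019.
\bibitem{solomon} J. Solomon, R. Rustamov, L. Guibas, and A. Butscher, \emph{Wasserstein propagation for semi-supervised learning}, ICML 2014.
\end{thebibliography}
\end{document}
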